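# INFORMATIVE OR REMOVABLE: SAMPLE EIGENVALUES AND ROBUST G-MUSIC UNDER UNIFORM SQUARE INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the sample covariance matrix of $n$ i.i.d. vectors whose dimension and squared norm are $O(n)$ and whose one-dimensional marginals are uniformly square integrable. The coordinates may be arbitrarily dependent. We prove that the number of eigenvalues in an interval that cannot be removed by deleting $o(n)$ samples is, up to an arbitrarily small change of the interval, the asymptotic rank of the mean spectral projector. A convex program with a slowly vanishing trimming level finds the largest of these eigenvalues and their isolated eigenspaces, even if a smaller fraction of the samples is adversarial. This extends robust G-MUSIC from elliptical noise to noise that is white at each amplitude and whose normalized direction has such marginals. With suitable weights, a source of unrestricted direction is detected above the power below which detection is impossible in compound-Gaussian noise. All limits are in probability.

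*Index Terms*— Random matrix theory, robust estimation, spiked models, trimming, MUSIC.

## I. INTRODUCTION

Subspace methods such as MUSIC [1] and its large dimensional correction G-MUSIC [2] identify sources with isolated sample eigenvalues. They fail when the noise creates isolated eigenvalues of its own. Couillet and Kammoun [3], with proofs in [4], addressed this by using Maronna's estimator of scatter. They distinguished eigenvalues caused by the population from eigenvalues caused by a few samples. For elliptical noise, they showed that the second kind stays below an explicit, non-optimal level $S^+$.

The underlying question is what separates the two kinds in general. Without ellipticity, size does not: Section II gives a white noise for which Maronna's estimator has unbounded eigenvalues. Sharp results on eigenvalue locations mostly use hypotheses that rule out the second kind. These include independent entries with four moments [5], [6], tail bounds for all projections [7], and concentration of quadratic forms [8]. For independent entries, modifying a small part of a matrix restores the order of magnitude of its norm [9], [10], and self-avoiding walks recover a spike in heavy-tailed Wigner noise down to the Gaussian threshold [11].

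This article answers the question for i.i.d. samples of dimension and squared norm $O(n)$ with uniformly square integrable marginals. Let $\Pi(J)$ be the expectation of the spectral projector of the sample covariance matrix on an interval $J$. Its asymptotic rank counts the fixed directions with which the corresponding eigenvectors are correlated. We show that this many eigenvalues survive every deletion of $o(n)$ samples, and that one such deletion removes all the others. This holds in the gaps of the spectrum as well as at its edges, up to an arbitrarily small change of $J$. For the largest eigenvalues, the trimming can be computed from the data. We deduce a robust G-MUSIC method for non-elliptical white noise in which the true bulk edge replaces $S^+$. Its detection threshold can be brought arbitrarily close to that of optimally weighted PCA in Gaussian noise [12].

The deletion is built by a barrier argument in the line of [13], [14], [7], with irrevocable choices as in online row sampling [15]. Our barriers are indefinite matrices. They follow characteristics of the deterministic resolvent equation, an idea used for local laws in [16], and their defining inequalities resemble Lehner-type formulas [17]. Minimizing a spectral norm over sample weights is standard in algorithmic robust statistics [18], [19]. What is new, to our knowledge, is the dichotomy and the exact limit that it gives for such a program.

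Section II presents the models and the estimator. Section III contains the results and their proofs.

## II. MODEL

All objects may depend on $n$, and $N\to\infty$ with $n$. Scalars stand for multiples of the identity. For Hermitian $M$, we write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for its eigenvalues and $\operatorname{ind}(M)$ for the number of negative ones. "With high probability" (w.h.p.) means with probability tending to one.

*Assumption 1:* The vectors $x_1,\dots,x_n$ are independent copies of $x\in\mathbb C^N$. For a constant $b\ge1$, we have $N\le bn$, $\|x\|^2\le bn$ and $\|\mathrm E xx^*\|\le b$. The variables $|u^*x|^2$ are uniformly integrable over all $n$ and all unit vectors $u$.

Bounded marginal moments of any order above two give the last condition. It persists when $u$ is a bounded random vector independent of $x$. It also gives $\|\mathrm E[1_Fxx^*]\|\le\varpi(\delta)$ whenever $\mathrm P(F)\le\delta$, where $\varpi(\delta)\to0$ as $\delta\to0$.

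Let $\Omega(\varepsilon)=\{\omega\in[0,1]^n:\sum_i(1-\omega_i)\le\varepsilon n\}$ and

$$S=\frac1n\sum_{i=1}^nx_ix_i^*,\qquad S_\omega=\frac1n\sum_{i=1}^n\omega_ix_ix_i^*,\qquad \Pi(J)=\mathrm E\,1_J(S).\tag{1}$$

We write $S_{\mathcal I}$ when $\omega$ is the indicator of a set $\mathcal I$. The number $u^*\Pi(J)u$ is the mean energy placed on $u$ by the eigenvectors with eigenvalue in $J$.

We call $\Lambda_j\in[0,\infty]$ the $j$-th *informative eigenvalue* if

$$\lambda_j\big(\Pi([t,\infty))\big)\to0\ \text{ for }t>\Lambda_j,\qquad \liminf\lambda_j\big(\Pi([t,\infty))\big)>0\ \text{ for }t<\Lambda_j.\tag{2}$$

By Helly's selection theorem, these numbers always exist along a subsequence.

We now define the estimator. Fix an integer $k$ and a trimming level $\varepsilon_n$. We observe vectors $\tilde x_i$ equal to $x_i$, except that an adversary who knows the sample replaces at most $\varepsilon_nn/2$ of them. Set

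$$\hat C=\frac1n\sum_i\hat\omega_i\tilde x_i\tilde x_i^*,\qquad \hat\omega\in\operatorname*{argmin}_{\omega\in\Omega(\varepsilon_n)}\ \sum_{j=1}^k\lambda_j\Big(\frac1n\sum_i\omega_i\tilde x_i\tilde x_i^*\Big).\tag{3}$$

This is a semidefinite program. The eigenvalues and eigenvectors of $\hat C$ are denoted $\hat\lambda_j$ and $\hat u_j$.

For array processing, the snapshots $y_i$ are independent copies of

$$y=As+\sqrt\tau\,w,\qquad \|w\|^2=N.\tag{4}$$

*Assumption 2:* We have $N/n\to c\in(0,\infty)$, and the following hold.

1. The matrix $A\in\mathbb C^{N\times L}$ is deterministic, with $L\ge0$ fixed. The $L$ largest eigenvalues of $B=AA^*$, with eigenvectors $u_1,\dots,u_L$, converge to $p_1\ge\dots\ge p_L>0$.
2. The signal $s$ has a fixed law with mean zero and identity covariance, and is independent of $(\tau,w)$.
3. The variables $|u^*w|^2$ are uniformly integrable over all $n$ and all unit vectors $u$.
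4. For a probability measure $\nu$ on $(0,\infty)$ and all bounded continuous $f$, $\|\mathrm E[f(\tau)ww^*]-\int f\,d\nu\|\to0$.

Item 4 says that the noise is white at each amplitude. It holds if $\tau\sim\nu$ is independent of $w$ and $\mathrm Eww^*=1$. No moment of $\nu$ is required.

The model also covers noise equal to an independent random amplitude times a vector $g$ with i.i.d. entries of a fixed centered law of unit variance. Indeed, $|u^*g|^2$ is uniformly integrable [7, Proposition 1.4], while $\|g\|^2/N$ tends to one and is below $1/2$ with exponentially small probability.

Maronna's estimator can fail under Assumption 2. Take $L=0$ and $\tau=1$. With probability $1/\log N$, let $w$ be $\pm\sqrt N$ times a uniformly chosen coordinate vector; otherwise let it be uniform on the sphere. Some vector $y$ then appears, up to sign, $r$ times, with $r\to\infty$ in probability. Suppose $Z\succ0$ solves $Z=\frac1n\sum_iu(\frac1Ny_i^*Z^{-1}y_i)y_iy_i^*$, where $\phi(t)=tu(t)$ is positive and increasing for $t>0$. With $d=\frac1Ny^*Z^{-1}y\ge1/\|Z\|$, the inequality $Z\succeq\frac rnu(d)yy^*$ gives $\phi(d)\le n/(rN)$. Hence $\|Z\|\to\infty$.

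## III. MAIN RESULTS

### III-A. Theoretical results

Assumption 1 is in force throughout this subsection. Proposition 1 shows that trimming does not change what fixed vectors see. Propositions 2 and 3 remove the eigenvalues that fixed vectors do not see. Theorems 1 and 2 then give the dichotomy and the behavior of $\hat C$.

Write $C[0,\infty]$ for the continuous functions on $[0,\infty)$ with a finite limit at infinity, and $\mathrm E_i$ for expectation given $x_1,\dots,x_i$.

**Proposition 1 (Stability):** Let $f\in C[0,\infty]$ and $\varepsilon_n\to0$. Let $u$ be a deterministic unit vector and $\mathcal A$ a deterministic set of $e^{o(n)}$ unit vectors. Then, in probability,

$$\sup_{\omega\in\Omega(\varepsilon_n)}\|f(S_\omega)u-f(S)u\|\to0,\qquad \max_{a\in\mathcal A}\big|a^*\big(f(S)-\mathrm Ef(S)\big)u\big|\to0.\tag{5}$$

*Proof:* A measure is determined by its Stieltjes transform on a half-line. Hence, for any $z_0\ge0$, the constants and the functions $(\lambda+z)^{-1}$, $z>z_0$, span a dense subspace of $C[0,\infty]$. We may thus take $f(\lambda)=(\lambda+z)^{-1}$.

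For a deterministic set $\mathcal I$, put $F_{\mathcal I}=u^*f(S_{\mathcal I})u$, and put $F=u^*f(S)u$. For $i\in\mathcal I$, the Sherman–Morrison formula gives

$$0\le n(F_{\mathcal I\setminus i}-F_{\mathcal I})\le|x_i^*f(S_{\mathcal I\setminus i})u|^2.$$

In particular $\mathrm EF_{\mathcal I}\le\mathrm EF+b|\mathcal I^c|/(nz^2)$. With $\xi_i=n\mathrm E_i[F_{\mathcal I\setminus i}-F_{\mathcal I}]\ge0$, the martingale decomposition reads

$$n(F_{\mathcal I}-\mathrm EF_{\mathcal I})=\sum_{i\in\mathcal I}(\mathrm E_{i-1}\xi_i-\xi_i).$$

Given $\delta>0$, uniform integrability and Jensen's inequality provide $T$ with $\mathrm E_{i-1}(\xi_i-T)_+\le\delta/2$. Each summand is then at most $\delta/2+\mathrm E_{i-1}(\xi_i\wedge T)-\xi_i\wedge T$. Azuma's inequality yields the one-sided bound

$$\mathrm P(F_{\mathcal I}>\mathrm EF_{\mathcal I}+\delta)\le e^{-n\delta^2/(8T^2)}.\tag{6}$$

Thus $\mathrm E|F-\mathrm EF|=2\mathrm E(F-\mathrm EF)_+\to0$. There are $e^{o(n)}$ sets with $|\mathcal I^c|\le\sqrt{\varepsilon_n}\,n$, so $F_{\mathcal I}\le F+o_P(1)$ uniformly over them.

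For $\omega\in\Omega(\varepsilon_n)$, the set $\mathcal I=\{i:\omega_i\ge1-\sqrt{\varepsilon_n}\}$ is one of these, and $(1-\sqrt{\varepsilon_n})S_{\mathcal I}\preceq S_\omega\preceq S$. So $D=f(S_\omega)-f(S)$ satisfies $0\preceq D\preceq1/z$ and $u^*Du=o_P(1)$, uniformly in $\omega$. Since $\|Du\|^2\le u^*Du/z$, the first claim follows.

Now let $D=\mathrm Ef(S)-f(S)$ and $h\in(0,1)$. By (6) and a union bound, $(u+\theta a)^*D(u+\theta a)\ge-o_P(1)$ uniformly over $a\in\mathcal A$ and $\theta\in\{\pm h,\pm\mathrm ih\}$. As $u^*Du=o_P(1)$ and $\|D\|\le1/z$, expanding gives $\max_a|a^*Du|\le h/z+o_P(1)$. Let $h\to0$. ∎

The sequence $u$ is arbitrary, so the convergence in probability is uniform in its choice.

We next derive a resolvent equation on the real axis. Fix an open interval $J$ and an integer $j\ge0$ such that $\lambda_{j+1}(\Pi(J))\to0$. Let $V$ be the orthogonal complement of the $j$ leading eigenvectors of $\Pi(J)$. For $t\in J$, set

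$$G_t=\int_{J^c}\frac{\Pi(d\lambda)}{t-\lambda},\qquad q_t(x)=\frac1nx^*G_tx.$$

Both are non-increasing in $t$.

**Proposition 2 (Deterministic equation):** Let $K\subset J$ be a fixed compact interval. There is $\kappa\in(0,1]$ such that the indicator $\chi(x)$ of the set $\{x:|1-q_t(x)|\ge\kappa\text{ for all }t\in K\}$ satisfies $\mathrm E\chi(x)\to1$. Moreover, with

$$H_t=t-\mathrm E\Big[\chi(x)\frac{xx^*}{1-q_t(x)}\Big],$$

we have

$$\sup_{t\in K}\ \sup_{e\in V,\,\|e\|=1}\|H_tG_te-e\|\to0.\tag{7}$$

*Proof:* Choose $0<d\le\min\{1,\operatorname{dist}(K,J^c)\}$. Fix $t\in K$ and $z=t+\mathrm ih$ with $h\in(0,1)$. Constants $C$ below do not depend on $h$. Put

$$R=(z-S)^{-1},\quad R'=\big(z-S+\tfrac1nx_1x_1^*\big)^{-1},\quad \hat q=\tfrac1nx_1^*R'x_1,\quad r=1+\tfrac1nx_1^*Rx_1.$$

The resolvent identity gives $x_1^*R=rx_1^*R'$, $r(1-\hat q)=1$ and $R-R'=\frac rnR'x_1x_1^*R'$. As $|r|\le1+b/h$, we get $\mathrm E|u^*(R-R')u'|\to0$ uniformly over unit vectors. Proposition 1 and the independence of $x_1$ and $R'$ then give $\hat q=\frac1nx_1^*(\mathrm ER)x_1+o_P(1)$.

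Since $N\le bn$, we have $\operatorname{tr}\Pi(J)=o(n)$. Therefore

$$\mathrm E\,x_1^*\Pi(J)x_1=o(n),\qquad \mathrm E\,x_1^*1_{(t-d,t+d)}(S)x_1=\mathrm E\operatorname{tr}S1_{(t-d,t+d)}(S)=o(n).$$

Splitting the spectral integrals accordingly, we obtain

$$|\hat q-q_t(x_1)|\le bh/d^2+o_P(1),\qquad |r|\le1+b/d+o_P(1).\tag{8}$$

Set $\kappa=\frac14(1+b/d)^{-1}$. For small $h$, (8) and $r(1-\hat q)=1$ show that $|1-q_t(x)|\ge2\kappa$ w.h.p. The map $t\mapsto q_t(x)$ is $b/d^2$-Lipschitz on $K$, so a finite grid gives $\mathrm E\chi(x)\to1$. For every $h$, (8) now gives

$$\Big|r-\frac{\chi(x_1)}{1-q_t(x_1)}\Big|\le Ch+o_P(1),$$

where the $o_P(1)$ term is bounded for fixed $h$.

Let $u$ and $e\in V$ be unit vectors. Because $e^*\Pi(J)e\to0$,

$$\|(\mathrm ER)e-G_te\|\le h/d^2+o(1),\qquad \mathrm E\|R'e\|^2=\mathrm E\|Re\|^2+o(1)\le d^{-2}+o(1).$$

The equality here uses $h\|R'e\|^2=-\operatorname{Im}e^*R'e$ and the same identity for $R$. By exchangeability,

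$$u^*(z\,\mathrm ER-1)e=\mathrm E[u^*SRe]=\mathrm E[r\,u^*x_1\,x_1^*R'e].$$

The factor $|u^*x_1||x_1^*R'e|$ is uniformly integrable and has mean at most $C+o(1)$. Replacing $r$ by $\chi/(1-q_t)$ thus costs $Ch+o(1)$. By independence, the resulting expectation is $u^*(t-H_t)(\mathrm ER)e+o(1)$. Hence $\|H_tG_te-e\|\le Ch+o(1)$. Let $h\to0$. Uniformity in $t$ follows because $H_t$ and $G_t$ are uniformly bounded and Lipschitz on $K$. ∎

The selection step uses only the following consequence of such an equation. A *gate at $t$* consists of deterministic Hermitian matrices $H_\pm$, real functions $q_-\le q_+$ and an indicator $\chi$ such that, for constants $\kappa,\ell\in(0,1]$:

- **(G1)** $\|H_\pm^{-1}\|\le1/\ell$ and $\operatorname{ind}(H_+)=\operatorname{ind}(H_-)$.
- **(G2)** $\frac1nx^*H_\pm^{-1}x-q_\pm(x)\to0$ in probability, $\mathrm E\chi(x)\to1$, and $\operatorname{dist}(1,[q_-,q_+])\ge\kappa$ wherever $\chi=1$.
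- **(G3)** With $W_\pm=\mathrm E[\chi\,xx^*/(1-q_\pm)]$, we have $H_++W_+\preceq t-\ell$ and $H_-+W_-\succeq t+\ell$.

These conditions imply $W_-\preceq W_+$ and $\|W_\pm\|\le b/\kappa$.

**Proposition 3 (Exact separation after deletion):** Given finitely many gates, there is a random set $\mathcal I$ with $\mathrm E|\mathcal I^c|=o(n)$ such that the following holds for each gate. We have $\chi(x_i)=1$ for all $i\in\mathcal I$, and w.h.p. $t-S_{\mathcal I}$ is invertible with

$$\operatorname{ind}(t-S_{\mathcal I})=\operatorname{ind}(H_+)+\#\{i\in\mathcal I:q_+(x_i)>1\}.\tag{9}$$

*Proof:* Take $\kappa$ and $\ell$ common to all gates. Fix $\delta\in(0,\kappa/8]$ with $\varpi(\delta)/\kappa+16b\delta/\kappa^2\le\ell/8$. Fix $\rho\in(0,\ell/2]$ and let $n$ be large. Constants $C$ do not depend on $\rho$.

*Step 1: the barriers.* We scan the samples in order. After step $i$, the accepted set is $\mathcal I_i$, and $n_i$ steps have been declared active. Initially $\mathcal I_0=\emptyset$ and $n_0=0$. For each gate and each sign $\sigma=\pm1$, put

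$$M_i^\sigma=H_\sigma+\frac{n_i}nW_\sigma+\sigma\frac{i\ell}{2n}-S_{\mathcal I_i}.$$

By (G3) and $W_-\preceq W_+$, we always have $M_i^--M_i^+\succeq\ell$. We shall maintain the following invariant: both $M_i^\pm$ are invertible, with index $\operatorname{ind}(H_+)+\#\{l\in\mathcal I_i:q_+(x_l)>1\}$.

Under the invariant, every Hermitian matrix between $M_i^+$ and $M_i^-$ is invertible with that same index, by monotonicity of eigenvalues. Inversion reverses the order on this convex set, as one sees by differentiating along segments. Also $\sigma M_i^\sigma$ has no eigenvalue in $[-\ell,0]$.

For $r\in\{0,\rho\}$, write $R_i^r=(\sigma M_i^\sigma+r)^{-1}$, suppressing the gate and the sign. The spectral gap gives

$$R_i^r\succeq-2/\ell,\qquad\|R_i^\rho\|\le1/\rho,\qquad0\preceq R_i^0-R_i^\rho\preceq2\rho(R_i^0)^2.\tag{10}$$

*Step 2: the rule.* A vector $x$ *passes* at step $i$ if, for all gates and both signs,

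$$\chi(x)=1,\qquad\frac1nx^*R_{i-1}^\rho x\le\sigma q_\sigma(x)+\delta,\qquad\frac\rho n\|R_{i-1}^0x\|^2\le\delta.\tag{11}$$

Let $\pi_i$ be the probability, given the past, that $x_i$ does not pass. Step $i$ is *regular* if $\|R_{i-1}^0\|\le n^{3/4}$ for all gates and signs. It is *active* if it is regular and $\pi_i\le\delta$. Both properties depend only on $x_1,\dots,x_{i-1}$. We accept $i$ when the step is active and $x_i$ passes.

*Step 3: the invariant.* Step $i$ first adds to $\sigma M_{i-1}^\sigma$ the matrix

$$\Delta=\frac1n\Big(\frac\ell2+1_{\rm active}\,\sigma W_\sigma\Big).$$

No eigenvalue reaches zero during this shift. At an inactive step this follows from the gap $[-\ell,0]$. At an active step it follows from $\|R_{i-1}^0\Delta\|=O(n^{-1/4})$. The conclusions of Step 1 therefore apply to the shifted matrices. Denote their resolvents by $\bar R_i^r=(\sigma M_{i-1}^\sigma+\Delta+r)^{-1}$.

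At a regular step,

$$\bar R_i^0=(1+R_{i-1}^0\Delta)^{-1}R_{i-1}^0,\qquad\|\bar R_i^\rho-R_{i-1}^\rho\|\le C/(n\rho^2).\tag{12}$$

If $i$ is accepted, (10)–(12) give $\frac1nx_i^*\bar R_i^0x_i\le\sigma q_\sigma(x_i)+4\delta$. By order reversal, the numbers $\hat q^{\sigma,r}=\frac\sigma nx_i^*\bar R_i^rx_i$ then satisfy

$$q_-(x_i)-4\delta\le\hat q^{-,0}\le\hat q^{-,\rho}\le\hat q^{+,\rho}\le\hat q^{+,0}\le q_+(x_i)+4\delta.\tag{13}$$

They all lie on the same side of $1$ as $q_+(x_i)$, at distance at least $\kappa/2$.

Subtracting $x_ix_i^*/n$ from the shifted $M^\sigma$ raises its index by zero or one, and multiplies its determinant by $1-\hat q^{\sigma,0}$. The index therefore rises exactly when $q_+(x_i)>1$. This preserves the invariant.

*Step 4: a matrix supermartingale.* The Sherman–Morrison formula gives

$$R_i^r=\bar R_i^r+\frac{1_{i\in\mathcal I_i}}n\,\frac\sigma{1-\hat q^{\sigma,r}}\,\bar R_i^rx_ix_i^*\bar R_i^r.\tag{14}$$

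For accepted samples, (13) gives $\sigma/(1-\hat q^{\sigma,r})\le\sigma/(1-q_\sigma)+16\delta/\kappa^2$. At an active step $\pi_i\le\delta$, so the choice of $\delta$ yields

$$\mathrm E_{i-1}\Big[1_{i\in\mathcal I_i}\frac{\sigma x_ix_i^*}{1-\hat q^{\sigma,r}}\Big]\preceq\sigma W_\sigma+\frac\ell8.$$

On the other hand, the resolvent identity and (10) give

$$R_{i-1}^r=\bar R_i^r+\bar R_i^r\Delta\bar R_i^r+\bar R_i^r\Delta R_{i-1}^r\Delta\bar R_i^r\succeq\bar R_i^r+\bar R_i^r(\Delta-Cn^{-2})\bar R_i^r.$$

At every step, active or not, we conclude that

$$\mathrm E_{i-1}R_i^r\preceq R_{i-1}^r-\frac\ell{4n}(\bar R_i^r)^2.\tag{15}$$

Since $R_i^r\succeq-2/\ell$, these matrices are integrable by induction. Taking traces and summing,

$$\sum_{i=1}^n\mathrm E\operatorname{tr}(\bar R_i^0)^2\le12nN/\ell^2\le Cn^2.\tag{16}$$

*Step 5: few samples are lost.* At an irregular step, some $\sigma M_{i-1}^\sigma$ has an eigenvalue in $(0,n^{-3/4})$, so $\operatorname{tr}(\bar R_i^0)^2\ge n^{3/2}/4$. By (16), the expected number of irregular steps is $O(\sqrt n)$.

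At a regular step, (12) gives $\operatorname{tr}(R_{i-1}^0)^2\le2\operatorname{tr}(\bar R_i^0)^2$. By Markov's inequality, the third condition in (11) fails with conditional probability at most $\frac{2b\rho}{\delta n}\operatorname{tr}(\bar R_i^0)^2$. By (16), these bounds have expected sum at most $C\rho n$.

For the second condition, fix a unit vector $u$. By (14) and (15),

$$u^*(R_i^\rho-R_0^\rho)u\le\frac1n\sum_{l\le i}(\xi_l-\mathrm E_{l-1}\xi_l),\qquad \xi_l=n\,u^*(R_l^\rho-\bar R_l^\rho)u,$$

and $|\xi_l|\le\frac2\kappa|x_l^*\bar R_l^\rho u|^2$. The vector $\bar R_l^\rho u$ is independent of $x_l$ and has norm at most $1/\rho$. Thus the $\xi_l$ are uniformly integrable. Truncation at level $T$ bounds the $L^1$ norm of the martingale by $T/\sqrt n+2\sup_l\mathrm E[|\xi_l|1_{|\xi_l|>T}]$. This norm therefore tends to zero, uniformly in $i$ and $u$.

Now $x_i$ is independent of $R_{i-1}^\rho$, $\|x_i\|^2\le bn$, and $R_0^\rho\preceq\sigma H_\sigma^{-1}$. By (G2), the second condition fails with probability $o(1)$, uniformly in $i$. So does the first.

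A regular step loses its sample with conditional probability at most $\pi_i/\delta$. Hence $\mathcal I=\mathcal I_n$ satisfies $\limsup\mathrm E|\mathcal I^c|/n\le C\rho$. Letting $\rho\to0$ slowly with $n$ gives $\mathrm E|\mathcal I^c|=o(n)$.

Finally, $n_n\ge|\mathcal I|$, so $n_n/n\to1$ in probability. By (G3), $M_n^+\preceq t-S_{\mathcal I}\preceq M_n^-$ w.h.p. The invariant gives (9). ∎

We can now prove the main result.

**Theorem 1 (Informative or removable):** Let Assumption 1 hold. Fix an integer $j\ge0$, an open interval $J$ and a closed interval $K\subset J$. The intervals may be unbounded.

1. *Informative eigenvalues persist.* Suppose $j\ge1$ and $\liminf\lambda_j(\Pi(K))>0$. For every $\varepsilon_n\to0$, w.h.p. every $S_\omega$ with $\omega\in\Omega(\varepsilon_n)$ has at least $j$ eigenvalues in $J$.
2. *The others are removable.* Suppose $\lambda_{j+1}(\Pi(J))\to0$. There is a random set $\mathcal I$ with $\mathrm E|\mathcal I^c|=o(n)$ such that w.h.p. $S_{\mathcal I}$ has at most $j$ eigenvalues in $K$, and $\|S_{\mathcal I}\|<4b+1$. One set $\mathcal I$ serves for any finite family of such triples $(j,J,K)$.

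*Proof:* For item 1, choose $f\in C[0,\infty]$ with $1_K\le f\le1_J$ on $[0,\infty)$. Let the columns of $U$ be the $j$ leading eigenvectors of $\Pi(K)$. By Proposition 1, $U^*f(S_\omega)U=U^*\mathrm Ef(S)U+o_P(1)$, uniformly in $\omega$. This matrix is positive definite w.h.p., so $f(S_\omega)$ has rank at least $j$.

For item 2, first note that

$$H_+=2b,\qquad H_-=4b+2,\qquad q_\pm=\tfrac1nx^*H_\pm^{-1}x,\qquad\chi=1$$

define a gate at $4b+1$, for which the right side of (9) is zero. We include this gate, which gives the norm bound. We may then assume that $K=[\alpha,\beta]$ is compact.

Choose $h>0$ with $K'=[\alpha-2h,\beta+h]\subset J$, and apply Proposition 2 to $K'$. Where $\chi=1$, the function $q_t$ is non-increasing and stays on one side of $1$. Hence

$$H_{t'}-H_t\succeq t'-t\qquad(t<t'\text{ in }K').\tag{17}$$

We claim that, for large $n$,

$$\operatorname{ind}(H_{\alpha-h})-\operatorname{ind}(H_{\beta+h})\le j.\tag{18}$$

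By (7), uniformly over $t\in K'$ and $e\in V$,

$$\|G_te\|\ge\|e\|/C,\qquad(G_te)^*H_t(G_te)=e^*G_te+o(1)\|e\|^2.$$

Let $\mathcal N$ be the negative spectral subspace of $H_{\alpha-h}$. By (17), the quadratic form of $H_{\alpha-2h}$ is at most $-h$ on unit vectors of $\mathcal N$. The space $\mathcal N'=\{e\in V:G_{\alpha-2h}e\in\mathcal N\}$ has dimension at least $\dim\mathcal N-j$. For $e\in\mathcal N'$,

$$e^*G_{\beta+h}e\le e^*G_{\alpha-2h}e\le\big(-h/C^2+o(1)\big)\|e\|^2.$$

So $H_{\beta+h}$ is negative definite on $G_{\beta+h}\mathcal N'$, which has the same dimension as $\mathcal N'$. This proves (18).

Cut $[\alpha-h,\alpha]$ into $j+1$ intervals of equal length $4\ell$, taking $h$ small enough that $\ell\le1$. By (17) and (18), the index of $H_t$ is constant on one of them. Call its midpoint $t_1$. By (17), $\|H_t^{-1}\|\le1/\ell$ for $|t-t_1|\le\ell$.

For these $t$, (7) shows that $H_t^{-1}-G_t$ is a bounded matrix of rank at most $j$ plus a matrix of norm $o(1)$. Its trace norm is $o(n)$, so $\mathrm E|\frac1nx^*H_t^{-1}x-q_t(x)|\to0$. Thus $H_\pm=H_{t_1\mp\ell}$, $q_\pm=q_{t_1\mp\ell}$ and $\chi$ form a gate at $t_1<\alpha$. The same construction in $[\beta,\beta+h]$ gives a gate at some $t_2>\beta$.

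Apply Proposition 3 to all these gates, for all the given triples. The counting terms in (9) agree at $t_1$ and $t_2$, because $\chi(x_i)=1$ on $\mathcal I$. The number of eigenvalues of $S_{\mathcal I}$ in $(t_1,t_2)$ is therefore $\operatorname{ind}(H_{t_1})-\operatorname{ind}(H_{t_2})\le j$. ∎

The case $j=0$ is a "no eigenvalues outside the support" theorem for arbitrarily dependent coordinates, at the price of $o(n)$ samples. The example in Section II shows that some deletion is necessary. Uniform integrability cannot simply be dropped either: a strong source active in only $\sqrt n$ snapshots creates an informative eigenvalue that disappears with those snapshots.

The set $\mathcal I$ uses the law of $x$. For the largest eigenvalues, its mere existence is enough to analyze (3).

**Theorem 2 (Estimation from the data):** Let Assumption 1 hold, and suppose $\Lambda_1,\dots,\Lambda_k$ exist in the sense of (2). They are then finite. There is a sequence $\varepsilon_n^0\to0$ such that, whenever $\varepsilon_n^0\le\varepsilon_n\to0$, the following hold in probability against every adversary.

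1. *Eigenvalues.* For $j\le k$, $\hat\lambda_j\to\Lambda_j$.
2. *Eigenvectors.* If $f\in C[0,\infty]$ vanishes on $[0,\Lambda_k]$, and $u$ and $\mathcal A$ are as in Proposition 1, then
$$\|f(\hat C)u-f(S)u\|\to0,\qquad\max_{a\in\mathcal A}\big|a^*\big(f(\hat C)-\mathrm Ef(S)\big)u\big|\to0.$$

*Proof:* The gate at $4b+1$ and item 1 of Theorem 1 give $\Lambda_1\le4b+1$.

Apply item 2 of Theorem 1 to the triples $(j-1,(\Lambda_j+h,\infty),[\Lambda_j+2h,\infty))$, $j\le k$, and let $h\to0$ slowly. We obtain $\varepsilon_n^0\to0$ and a set $\mathcal I$ such that $|\mathcal I^c|\le\varepsilon_n^0n/2$ w.h.p. and $\lambda_j(S_{\mathcal I})\le\Lambda_j+o_P(1)$. The indicator of the uncorrupted part of $\mathcal I$ is then feasible in (3). Hence

$$\sum_{j\le k}\hat\lambda_j\le\sum_{j\le k}\Lambda_j+o_P(1).$$

Let $\omega'\in\Omega(2\varepsilon_n)$ be $\hat\omega$ with its corrupted entries set to zero. Then $\hat C\succeq S_{\omega'}$, and item 1 of Theorem 1 gives

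$$\hat\lambda_j\ge\lambda_j(S_{\omega'})\ge\Lambda_j-o_P(1).\tag{19}$$

So $\hat\lambda_j$ and $\lambda_j(S_{\omega'})$ both converge to $\Lambda_j$.

Let $\hat P_j$ and $P_j'$ project onto the $j$ leading eigenvectors of $\hat C$ and $S_{\omega'}$. For $j<k$,

$$\tfrac12(\hat\lambda_j-\hat\lambda_{j+1})\|\hat P_j-P_j'\|_F^2\le\operatorname{tr}\big[(\hat P_j-P_j')\hat C\big]\le\sum_{l\le j}\big(\hat\lambda_l-\lambda_l(S_{\omega'})\big)\to0.$$

Thus $\hat P_j-P_j'\to0$ whenever $\Lambda_j>\Lambda_{j+1}$. In operator norm,

$$f(\hat C)=\sum_{j<k}\big(f(\Lambda_j)-f(\Lambda_{j+1})\big)\hat P_j+o_P(1),$$

and likewise for $S_{\omega'}$. Therefore $\|f(\hat C)-f(S_{\omega'})\|\to0$, and Proposition 1 concludes. ∎

The sequence $\varepsilon_n^0$ depends on the laws of $x$, and we obtain no explicit rate for it. The lower bound (19) holds for every $\varepsilon_n\to0$.

With $k=1$, a fixed level $\varepsilon>0$ and $t>\Lambda_1$, false alarms are exponentially rare. Indeed, the least number of deletions that brings $\lambda_1(S)$ down to $t$ has mean $o(n)$, and changes by at most one when a sample changes. The bounded differences inequality gives $\mathrm P(\hat\lambda_1>t)\le e^{-\varepsilon^2n/4}$ for large $n$.

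### III-B. Application to array processing

We return to model (4). Choose a continuous weight $v:[0,\infty)\to(0,\infty)$ such that $v$ and $\psi(t)=tv(t)$ are bounded. From each observed snapshot, corrupted or not, form

$$\hat\tau_i=\|y_i\|^2/N,\qquad\tilde x_i=\sqrt{v(\hat\tau_i)}\,y_i.$$

Compute $\hat C$ by (3), with any fixed $k>L$.

Let $\bar\psi$ be the supremum of $\psi$ on the support of $\nu$, and put

$$\zeta(m)=\frac cm+\int\frac{\psi}{1-m\psi}\,d\nu,\qquad\beta(m)=\int\frac{mv}{1-m\psi}\,d\nu.$$

On $(0,1/\bar\psi)$, the function $\zeta$ is strictly convex and $\beta$ is increasing. Let $(0,m_*)$ be the part of this interval on which $\zeta'<0$. Define

$$S_v=\lim_{m\uparrow m_*}\zeta(m),\qquad p_v=\lim_{m\uparrow m_*}c/\beta(m).$$

We use the following classical facts on the generalized Marčenko–Pastur law [20]. There is a probability measure $\mu_0$ on $[0,\infty)$ whose transform $m(z)=c\int(z-\lambda)^{-1}\mu_0(d\lambda)$ solves $\zeta(m(z))=z$ off the support. The right end of this support is $S_v$. On $(S_v,\infty)$, the function $m$ is the inverse of the restriction of $\zeta$ to $(0,m_*)$.

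When $\hat\lambda_j>\hat\lambda_k$, define the statistics

$$\hat m_j=\frac1n\sum_{l=k}^N\frac1{\hat\lambda_j-\hat\lambda_l},\qquad\hat d_{ij}=\max\Big\{1-\hat m_j\psi(\hat\tau_i),\ 1-\frac{\hat\lambda_k}{\hat\lambda_j}\Big\},$$

$$\hat p_j=\frac N{\hat m_j\sum_iv(\hat\tau_i)/\hat d_{ij}},\qquad\hat\gamma_j=\frac{\sum_iv(\hat\tau_i)/\hat d_{ij}}{\sum_iv(\hat\tau_i)/\hat d_{ij}^2}\Big(1-\frac{\hat m_j^2}N\sum_i\frac{\psi(\hat\tau_i)^2}{\hat d_{ij}^2}\Big).$$

These formulas do not involve $\nu$.

**Theorem 3 (Robust G-MUSIC without ellipticity):** Let Assumption 2 hold. Let $\varepsilon_n\to0$ slowly enough, and let at most $\varepsilon_nn/2$ snapshots be adversarial. The following hold in probability.

1. *Detection.* If $p_j>p_v$, then $\hat\lambda_j\to\zeta(m_j)>S_v$, where $m_j\in(0,m_*)$ solves $p_j\beta(m_j)=c$. For all other $j\le k$, $\hat\lambda_j\to S_v$.
2. *Power estimation.* If $p_j>p_v$, then $\hat p_j\to p_j$.
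3. *Localization.* Suppose $p_L>p_v$. Let $a(\theta)$, $\theta\in[0,2\pi]$, be deterministic unit vectors whose Lipschitz constant in $\theta$ is polynomial in $N$. Then
$$\sup_\theta\Big|\sum_{j=1}^L\frac{|a(\theta)^*\hat u_j|^2}{\hat\gamma_j}-\sum_{j=1}^L|a(\theta)^*u_j|^2\Big|\to0.$$

*Proof:* We first check Assumption 1 for $x=\sqrt{v(\hat\tau)}\,y$. We have $\|x\|^2=N\psi(\hat\tau)$ and $|\sqrt{\hat\tau}-\sqrt\tau|\le\|As\|/\sqrt N$. For unit $u$ it follows that

$$|u^*y|\le2\|As\|+\sqrt{\hat\tau}\,|u^*w|.$$

Hence $|u^*x|\le C(\|s\|+|u^*w|)$, which gives Assumption 1. The same bound holds for $\sqrt{v(\tau)}\,y$. Since $\tau$ is tight and $\hat\tau-\tau\to0$, uniform integrability gives, for bounded continuous $\varphi$,

$$\mathrm E[\varphi(\hat\tau)xx^*]=\int\varphi\psi\,d\nu+\Big(\int\varphi v\,d\nu\Big)B+o(1)\tag{20}$$

in operator norm.

We next identify $\Pi$. Fix $z<-2b$. On negative semidefinite matrices, the map

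$$\Psi(G)=\Big(z-\mathrm E\frac{xx^*}{1-x^*Gx/n}\Big)^{-1}$$

has Lipschitz constant at most $b^2/z^2<1/4$. Proposition 2, with $J=(-\infty,0)$ and $j=0$, shows that $G=\mathrm E(z-S)^{-1}$ satisfies $\|\Psi(G)-G\|\to0$.

Put $m=m(z)<0$ and $\bar G=m(c-\beta(m)B)^{-1}\prec0$. The matrix $\bar G-m/c$ has bounded rank and norm, so $x^*\bar Gx/n=m\psi(\hat\tau)+o_P(1)$. By (20) and $\zeta(m)=z$, we get $\|\Psi(\bar G)-\bar G\|\to0$. Contraction gives $\|G-\bar G\|\to0$.

The probability measures $u_l^*\Pi(\cdot)u_l$ have bounded means. They therefore converge to measures $\mu_l$ satisfying

$$\int\frac{\mu_l(d\lambda)}{z-\lambda}=\frac{m(z)}{c-p_l\beta(m(z))}.\tag{21}$$

This holds first for $z<-2b$, and then off $[0,\infty)$ by analytic continuation. By the density argument of Proposition 1, for all $f\in C[0,\infty]$,

$$\mathrm Ef(S)=\Big(\int f\,d\mu_0\Big)\Big(1-\sum_lu_lu_l^*\Big)+\sum_l\Big(\int f\,d\mu_l\Big)u_lu_l^*+o(1).\tag{22}$$

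The right side of (21) is meromorphic near $(S_v,\infty)$ and real on it. It has no pole there if $p_l\le p_v$. Otherwise it has a single simple pole, at $\zeta(m_l)$, with residue

$$\gamma_l=-\frac{m_l\zeta'(m_l)}{p_l\beta'(m_l)}=\frac{\int v/d_l\,d\nu}{\int v/d_l^2\,d\nu}\Big(1-\frac{m_l^2}c\int\frac{\psi^2}{d_l^2}\,d\nu\Big)>0,\qquad d_l=1-m_l\psi.$$

The restriction of $\mu_l$ to $(S_v,\infty)$ is accordingly zero or $\gamma_l\delta_{\zeta(m_l)}$. By (22), the informative eigenvalues exist and equal the limits in item 1. Theorem 2 proves that item.

For item 2, all observed vectors have squared norm $O(n)$, so $\hat C-S$ has trace norm $o(n)$. By (5) and (22), the empirical eigenvalue distribution of $S$, and hence of $\hat C$, tends to $\mu_0$. With item 1, this gives $\hat m_j\to m_j$.

The function $m\zeta(m)$ is increasing, so $m_j\zeta(m_j)\le m_*S_v\le S_v/\bar\psi$. Thus $d_j\ge1-S_v/\zeta(m_j)>0$ on the support of $\nu$, and the maximum in $\hat d_{ij}$ has no effect there in the limit. The empirical law of the $\hat\tau_i$ tends to $\nu$, and the summands are bounded continuous functions of $\hat\tau_i$. Hence $\hat p_j\to p_j$ and $\hat\gamma_j\to\gamma_j$.

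For item 3, let $\mathcal A$ consist of $u_1,\dots,u_L$ and a $1/N$-net of polynomial size of the curve $a(\cdot)$. Fix $j$. Let $U$ have as columns the $u_l$ with $p_l=p_j$, and let $\hat P$ project onto the corresponding $\hat u_l$. Apply item 2 of Theorem 2 with a bump function at $\zeta(m_j)$. By (22),

$$U^*\hat Pa=\gamma_jU^*a+o_P(1)\quad\text{uniformly over }a\in\mathcal A.$$

In particular $U^*\hat PU\to\gamma_j$. Since $\hat P$ and $U$ have equal rank, w.h.p. $\hat P=\hat PU(U^*\hat PU)^{-1}U^*\hat P$. Therefore $a^*\hat Pa=\gamma_j\|U^*a\|^2+o_P(1)$ uniformly on the net, and then on the curve. Sum over the distinct values of $p_j$. ∎

For the effective weight of Maronna's estimator, the limiting formulas are those of [3], [4], with $m=-\delta$ in their notation. They now hold without unitary invariance, for every $c>0$, and down to the bulk edge $S_v\le S^+$. Our convergence is in probability, whereas theirs is almost sure.

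It remains to choose the weight. Set

$$p_*=\Big(c\Big/\int t^{-2}\nu(dt)\Big)^{1/2},$$

with $p_*=0$ if the integral diverges. The weights below are regularized versions of those in [12]. The converse is a standard second moment argument, as in [21].

**Theorem 4 (Compound-Gaussian noise is least favorable):** Consider testing $L=0$ against $L=1$ with $A=\sqrt p\,a$, where $a$ is an unknown and unrestricted unit vector.

1. If $p>p_*$, there are a weight $v$ and a level $t$, depending only on $(c,\nu,p)$, with the following property. Under Assumption 2, the test $\hat\lambda_1>t$ has vanishing error probabilities for every sequence $a$, provided $\varepsilon_n\to0$ slowly enough for the given noise law.
2. Let $p<p_*$. Suppose $s$ is uniform on the unit circle and the noise is $\sqrt\tau\,g$, with $\tau\sim\nu$ independent of $g\sim\mathcal{CN}(0,I_N)$. Then no test has vanishing error probabilities for every sequence $a$.

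*Proof:* For $\eta>0$, let $h(t)=\alpha t/(t^2+\eta)$, where $\alpha>0$ is chosen so that $\int h^2d\nu=c$. Take $v(t)=\alpha/(t^2+\alpha t+\eta)$, so that $\psi=h/(1+h)$. Then $\bar\psi<1$ and $\zeta'(1)=0$. Hence $m_*=1$ and

$$p_v=\frac c{\int t^{-1}h(t)\,\nu(dt)}\le\Big(c\Big/\int\frac{\nu(dt)}{t^2+\eta}\Big)^{1/2}.$$

The right side tends to $p_*$ as $\eta\to0$, so $p_v<p$ for small $\eta$. Take $k=2$ and $t\in(S_v,\zeta(m_1))$, and apply Theorem 3. Under the alternative only (19) is needed, so $\varepsilon_n$ does not depend on $a$.

For item 2, reveal the $\tau_i$ and draw $a$ uniformly on the sphere. Let $\mathcal L$ be the likelihood ratio given the $\tau_i$, and let $(a',s')$ be an independent copy of $(a,s)$. Gaussian integration, followed by averaging over the phases, gives

$$\mathrm E_0\mathcal L^2=\mathrm E\exp\Big(2\operatorname{Re}\sum_i\frac p{\tau_i}\bar s_is_i'\,a^*a'\Big)\le\mathrm E\exp\Big(|a^*a'|^2\sum_i\frac{p^2}{\tau_i^2}\Big).$$

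We have $\mathrm E|a^*a'|^{2l}\le l!/N^l$. Also $Q=\frac{p^2}N\sum_i\tau_i^{-2}\to p^2/p_*^2<1$. Thus $\mathrm E_0\mathcal L^2\le(1-Q)^{-1}$ is bounded w.h.p. over the $\tau_i$. By the Cauchy–Schwarz inequality, a test with vanishing false alarm probability has vanishing average power. ∎
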